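\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{When do finitely many filters suffice in a linear quadratic game of backward stochastic differential equation with asymmetric observations?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a linear quadratic non-zero sum game of a scalar backward stochastic differential equation with constant coefficients and a generator free of $z$. Each player observes an uncontrolled, time-invariant linear Gaussian signal in noise. We give a necessary and sufficient condition for the Nash equilibrium point to be generated by finite-dimensional filters for all Gauss--Markov terminal values. For two players, it says that the canonical coherences of their observations do not depend on the frequency. If it fails, then on every horizon there is a terminal value for which no finite-dimensional Lipschitz filters give an equilibrium. For that terminal value, the least dimension of linear filters giving an $\varepsilon$-equilibrium has the exact order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For two noisy observations of a scalar signal with independent observation noises, the terminal value can be taken to be the signal itself, except possibly for a discrete set of horizons.
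\end{abstract}

\noindent{\bf Key words:} asymmetric information; backward stochastic differential equation; finite-dimensional filter; higher-order beliefs; Nash equilibrium point.

\section{Introduction}

A stochastic differential game with partial information is usually regarded as solved once its equilibrium is written as a feedback of finitely many filters. Wang and Yu \cite{WY2010,WY2012} studied non-zero sum games of backward stochastic differential equation (BSDE, for short). Wang, Xiao and Xiong \cite{WXX} then considered the linear quadratic (LQ, for short) game with asymmetric information, with such a feedback as their main goal. They treated three cases in which the players see components of the driving Brownian motion. Their motivation, in Examples A.1 and A.2 of \cite{WXX}, is a hidden signal observed in noise. A change of measure turns these observations into Brownian motions, but it makes the cost weights random, so the feedback results do not apply. The question whether the motivating games can be solved by finitely many filters was thus left open.

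This paper answers the question for linear Gaussian observations. The state is scalar, the coefficients are constant, the generator does not contain $z$, and the signal is uncontrolled. The number of players and the dimensions of the signal and the observations are arbitrary. The results are as follows.
\begin{itemize}
\item Finite-dimensional filters suffice for all Gauss--Markov terminal values if and only if an explicit rational matrix has constant eigenvalues (Theorem \ref{T1}). Allowing nonlinear Lipschitz filters does not change the answer. For two players the condition involves only the observations: their canonical coherences must be the same at all frequencies (Corollary \ref{C1}).
\item Linear filters of dimension $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ always give an $\varepsilon$-equilibrium. If the condition fails, this order is necessary among linear filters for some terminal value.
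\item The linear Gaussian version of Example A.1 of \cite{WXX} always has a finite-dimensional equilibrium. That of Example A.2, with independent observation noises and nonzero observation gains, has none unless two algebraic equalities hold. The latter statement is proved for all horizons outside a discrete set (Theorem \ref{T2}).
\end{itemize}

This paper is closely related to \cite{SWX,ZS,SS}, where feedback equilibria are derived under nested or overlapping information. It is also related to the infinite regress of ``forecasting the forecasts of others'' \cite{Willman,Townsend}. The regress is known to close for nested two-player teams \cite{LN}, for conditionally independent signals about a static state \cite{HA}, and in stationary models with exogenous rational signals \cite{Kasa,HT}. The infinite-dimensional examples in \cite{WR,MR,HT} have signals that are affected by the actions. Truncations of the hierarchy of beliefs are studied in \cite{Nimark}, and \cite{Babichenko} describes equilibria of forward games by deterministic kernels. In contrast with the stationary finite-state theorem of Huo and Takayama \cite{HT}, we show that on a finite horizon the regress can be genuine for exogenous Gaussian signals. We are not aware of an earlier necessary and sufficient condition, or of a sharp bound on the dimension of approximate equilibria.

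Representing a strategy by its kernel in the primitive noise, and relating finite dimension to finite rank \cite{Kalman}, are known ideas. The new step is a recursion for the even time derivatives of the equilibrium kernel at the terminal time. These derivatives run through the hierarchy of beliefs, and their independence can be read from the poles of their Laplace transforms.

The rest of this paper is organized as follows. Section 2 formulates the game and derives its equilibrium point. Section 3 proves the criterion and treats a scalar signal. Section 4 gives concluding remarks. Two estimates are proved in the Appendix.

\section{Problem formulation and equilibrium point}

Let $w$ be a $d$-dimensional standard Brownian motion with augmented natural filtration $(\mathscr F_t)_{0\le t\le T}$. The superscript $*$ denotes the transpose, without conjugation, and $e_1,\dots,e_d$ is the standard basis of $\R^d$. We put $\Delta=\{(t,s):0\le s\le t\le T\}$. The letter $C$ denotes a positive constant that may change from line to line.

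An \emph{exponential polynomial} is a finite linear combination of functions $s^ke^{\nu s}$ with $\nu\in\mathbb C$. If $f$ is one, its Laplace transform $\widehat f(\mu)$ is rational. For a polynomial matrix $B$, the transform of $B(\partial)f$ is $B\widehat f$ plus a polynomial.

\subsection{An economic example}

Two managers contribute to a fund that must meet a liability $x(T)$. The reserve needed at time $t$ solves a linear BSDE with terminal value $x(T)$. Each manager dislikes fluctuations of the reserve and of her own contribution, and sees only a private noisy indicator of $x$. She must therefore forecast $x$, the other manager's forecast of $x$, and so on. The question is whether she can act optimally while updating only finitely many numbers.

\subsection{Problem formulation}

The signal $x\in\R^n$ and the observation $W_i\in\R^{d_i}$ of the player $i$ $(i=1,\dots,N)$ satisfy
\begin{equation}\label{obs}
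dx=Ax\,dt+\delta\,dw,\qquad dW_i=H_ix\,dt+\sigma_i\,dw,\qquad x(0)=0,\quad W_i(0)=0.
\end{equation}
All matrices are constant, and $\sigma_i\sigma_i^*=I$. Let $\mathscr G^i_t$ be the filtration of $W_i$, and let $\mathscr U_i$ be the space of real, square-integrable, $\mathscr G^i_t$-progressive processes. The state and the cost functionals are
\begin{equation}\label{state}
-dy^v=\Big(ay^v+\sum_{i=1}^Nb_iv_i\Big)dt-z^v\,dw,\qquad y^v(T)=\xi,
\end{equation}
\[
\mathcal J_i(v)=\frac12\E\Big\{\int_0^T\big(l_i\,y^v(t)^2+m_iv_i(t)^2\big)dt+r_i\,y^v(0)^2\Big\}.
\]
Here $a\in\R$, $b_i\ne0$, $l_i,m_i>0$ and $r_i\ge0$ are constants. We write $\lambda_i=l_ib_i^2/m_i$. The terminal value belongs to the space
\[
\mathscr X=\Big\{\xi=\int_0^Tg(s)^*dw(s):\ g\text{ is an }\R^d\text{-valued exponential polynomial}\Big\}.
\]
Its elements are the terminal outputs of time-invariant linear systems driven by $w$, and we call them \emph{Gauss--Markov terminal values}. The components of $x(T)$ are examples.

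A profile $v\in\prod_i\mathscr U_i$ is an \emph{$\varepsilon$-equilibrium} if no player $i$ can lower $\mathcal J_i$ by more than $\varepsilon$ by changing $v_i$ within $\mathscr U_i$. A Nash equilibrium point is a $0$-equilibrium.

\begin{definition}
A control $v_i$ is generated by a filter of dimension $k$ if
\[
v_i(t)=\alpha_0(t,X_i(t)),\qquad dX_i=\alpha_1(t,X_i)dt+\alpha_2(t,X_i)dW_i,\qquad X_i(0)=0\in\R^k,
\]
where the $\alpha_j$ are measurable, Lipschitz in $X_i$ uniformly in $t$, and bounded at $X_i=0$. The filter is linear if $\alpha_0,\alpha_1$ are linear in $X_i$ and $\alpha_2$ does not depend on $X_i$. A profile is generated by filters if each of its controls is.
\end{definition}

We denote by $\mathcal N(\varepsilon)$ the least $k$ such that some $\varepsilon$-equilibrium is generated by linear filters of dimension at most $k$.

\subsection{Nash equilibrium point}

Below, $\|\cdot\|$ is the norm of $L^2([0,T]\times\Omega)$. The proof of the next proposition is the usual argument for weighted potential games.

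\begin{proposition}\label{P1}
For $\xi\in\mathscr X$ there is a unique Nash equilibrium point $u$. With $y=y^u$, it is given by
\begin{equation}\label{eq}
u_i(t)=-\frac{l_ib_i}{m_i}\E\big(p(t)\,|\,\mathscr G^i_t\big),\qquad \dot p=ap+y,\quad p(0)=0.
\end{equation}
There are deterministic kernels $\eta,\zeta\in L^2(\Delta;\R^d)$ such that
\[
y(t)=\int_0^t\eta(t,s)^*dw(s),\qquad p(t)=\int_0^t\zeta(t,s)^*dw(s).
\]
If $\E v_i(t)=0$ for all $i,t$, and $\varepsilon(v)$ is the least $\varepsilon$ for which $v$ is an $\varepsilon$-equilibrium, then
\begin{equation}\label{gap}
C^{-1}\|v-u\|^2\le\varepsilon(v)\le C\|v-u\|^2 .
\end{equation}
\end{proposition}

\emph{Proof.} On square-integrable $\mathscr F_t$-progressive processes, define the operator $\mathcal L$ and its adjoint by
\[
\mathcal Lf(t)=\E\Big(\int_t^Te^{a(r-t)}f(r)dr\,\Big|\,\mathscr F_t\Big),\qquad
\mathcal L^\dagger f(t)=\int_0^te^{a(t-r)}f(r)dr .
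\]
Let $E_i$ be the orthogonal projection onto $\mathscr U_i$. Then $y^v=y^0+\mathcal L\sum_ib_iv_i$, and the gradient of $\mathcal J_i$ in $v_i$ is
\[
\nabla_i(v)=m_iv_i+b_il_iE_i\mathcal L^\dagger y^v+b_ir_ie^{at}y^v(0).
\]
The Hessian lies between $m_iI$ and $CI$. Hence the largest gain of the player $i$ is comparable to $\|\nabla_i(v)\|^2$.

Suppose that all gradients vanish and $y^v(0)>0$. Taking expectations, we see that $e^{at}\E y^v(t)$ is nondecreasing as long as it stays positive. This contradicts $\E\xi=0$. The case $y^v(0)<0$ is symmetric. So $y^v(0)=0$, an equilibrium has the form \eqref{eq}, and
\begin{equation}\label{op}
\Big(I+\mathcal L\sum_i\lambda_iE_i\mathcal L^\dagger\Big)y=y^0 .
\end{equation}
The operator in \eqref{op} is self-adjoint and at least $I$. It preserves the processes with values in the first Wiener chaos, because the observations are Gaussian. Hence \eqref{op} has a unique solution, which is such a process. In particular it is centered, so \eqref{eq} is an equilibrium.

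For centered $v$ we have $y^v(0)=0$, so
\[
\sum_i l_i^{-1}\langle\nabla_i(v),v_i-u_i\rangle=\sum_i\frac{m_i}{l_i}\|v_i-u_i\|^2+\|y^v-y\|^2 .
\]
Thus $\max_i\|\nabla_i(v)\|$ is comparable to $\|v-u\|$, which gives \eqref{gap}. \hfill$\Box$

\section{Finite-dimensional feedback}

Introduce the rational matrices
\[
\Gamma_i(\mu)=\sigma_i+H_i(\mu I-A)^{-1}\delta,\qquad R_{ij}(\mu)=\Gamma_i(\mu)\Gamma_j(-\mu)^*,
\]
\[
P_i(\mu)=\Gamma_i(-\mu)^*R_{ii}(\mu)^{-1}\Gamma_i(\mu),\qquad M(\mu)=a^2I+\sum_{i=1}^N\lambda_iP_i(\mu).
\]
Since $R_{ii}(\infty)=I$, they are well defined and bounded at infinity. For imaginary $\mu$, apart from finitely many points, $P_i(\mu)$ is the orthogonal projection of $\mathbb C^d$ onto the directions of noise seen by the player $i$ at that frequency. Our criterion is

\begin{description}
\item[(H).] The characteristic polynomial of $M(\mu)$ does not depend on $\mu$.
\end{description}

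\subsection{An equation for the equilibrium kernel}

We recall the Kalman--Bucy filter \cite[Chapter 10]{LS}. Let $V_i$ solve
\[
\dot V_i=AV_i+V_iA^*+\delta\delta^*-K_iK_i^*,\qquad K_i=V_iH_i^*+\delta\sigma_i^*,\qquad V_i(0)=0,
\]
and let $\Psi_i(t,s)$ be the transition matrix of $A-K_iH_i$. The filter and its error $\tilde x_i(t)=x(t)-\E(x(t)|\mathscr G^i_t)$ are
\begin{align*}
\E(x(t)|\mathscr G_t^i)&=\int_0^t\Psi_i(t,s)K_i(s)dW_i(s),\\
\tilde x_i(t)&=\int_0^t\Theta_i(t,s)dw(s),\qquad \Theta_i(t,s)=\Psi_i(t,s)(\delta-K_i(s)\sigma_i).
\end{align*}
These kernels are real analytic on $[0,\infty)^2$. The innovation $\int_0^t(H_i\tilde x_i\,ds+\sigma_i\,dw)$ is a Brownian motion generating $\mathscr G^i_t$.

For $f\in L^2(0,t;\R^d)$, define $\Pi_i^tf$ by
\[
\E\Big(\int_0^tf^*dw\,\Big|\,\mathscr G_t^i\Big)=\int_0^t(\Pi_i^tf)^*dw .
\]
Expanding in the innovation gives
\begin{equation}\label{proj}
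\begin{aligned}
\Pi_i^tf(s)&=\sigma_i^*U_if(s)+\int_s^t\Theta_i(r,s)^*H_i^*U_if(r)dr,\\
U_if(s)&=\sigma_if(s)+\int_0^sH_i\Theta_i(s,r)f(r)dr .
\end{aligned}
\end{equation}
We also have $\int_0^t\phi^*dW_i=\int_0^t(\mathcal T_i\phi)^*dw$, where $\mathcal T_i$ and its adjoint are
\begin{align*}
\mathcal T_i\phi(s)&=\sigma_i^*\phi(s)+\delta^*\int_s^te^{A^*(r-s)}H_i^*\phi(r)dr,\\
\mathcal T_i^\dagger f(s)&=\sigma_if(s)+H_i\int_0^se^{A(s-r)}\delta f(r)dr .
\end{align*}

\begin{lemma}\label{L1}
There is a nonzero real polynomial $\pi$, depending only on \eqref{obs}, such that each $\pi P_i$ is a polynomial matrix and
\[
\pi(\partial)\Pi_i^tf=(\pi P_i)(\partial)f\qquad\text{for all }t>0,\ f\in C^\infty([0,t];\R^d).
\]
\end{lemma}

\emph{Proof.} For a rational matrix $B$, write $f_2\sim Bf_1$ if $\pi(\partial)f_2=(\pi B)(\partial)f_1$ for a nonzero polynomial $\pi$ that clears the denominators of $B$ and is independent of $t$ and of the functions. Scalar polynomials commute with matrices. Hence these relations can be composed, and $f_2\sim Bf_1$ implies $f_1\sim B^{-1}f_2$ if $B$ is invertible.

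If $f_2'=Af_2+f_1$, then Cramer's rule gives $f_2\sim(\mu I-A)^{-1}f_1$. Therefore $\mathcal T_i^\dagger f\sim\Gamma_if$, and likewise $\mathcal T_i\phi\sim\Gamma_i(-\mu)^*\phi$.

Writing the innovation in terms of $W_i$, we get $\Pi^t_if=\mathcal T_i\phi$ with $\phi$ smooth. The normal equation $\mathcal T_i^\dagger\mathcal T_i\phi=\mathcal T_i^\dagger f$ gives $\phi\sim R_{ii}^{-1}\Gamma_if$, so $\Pi_i^tf\sim P_if$. Take the product of the polynomials obtained for $i=1,\dots,N$. \hfill$\Box$

\medskip
By \eqref{state} and \eqref{eq}, the kernels of $y$ and $p$ satisfy
\begin{equation}\label{ker}
\left\{
\begin{aligned}
\partial_t\zeta&=a\zeta+\eta, &\zeta(s,s)&=0,\\
\partial_t\eta&=-a\eta+\sum_i\lambda_i\Pi_i^t\zeta(t,\cdot),\qquad &\eta(T,s)&=g(s).
\end{aligned}
\right.
\end{equation}

\begin{lemma}\label{L2}
The kernels $\eta,\zeta$ are smooth on $\Delta$, and for some $\rho>0$,
\begin{equation}\label{an}
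\sum_{\alpha\in\mathbb N^2}\frac{\rho^{|\alpha|}}{\alpha!}\sup_\Delta|\partial^\alpha\eta|<\infty .
\end{equation}
Moreover,
\begin{equation}\label{pde}
\pi(\partial_s)\,\partial_t^2\eta=(\pi M)(\partial_s)\,\eta\qquad\text{on }\Delta .
\end{equation}
\end{lemma}

\emph{Proof.} Smoothness and \eqref{an} are proved in Appendix A.1. Apply $\pi(\partial_s)$ to the second equation of \eqref{ker} and use Lemma \ref{L1}. This gives
\[
\pi(\partial_s)(\partial_t+a)\eta=\sum_i\lambda_i(\pi P_i)(\partial_s)\zeta .
\]
Applying $\partial_t-a$ yields \eqref{pde}. \hfill$\Box$

\subsection{Rank of the kernel and dimension of the filters}

We say that a kernel has \emph{rank at most $J$} if it equals $\sum_{j=1}^Jf_j(t)g_j(s)$ with $f_j$ scalar and $g_j$ valued in $\R^d$. Two observations will be used.

\begin{description}
\item[(O1).] If $\varphi$ is smooth on $\Delta$ and $\pi_0(\partial_s)\varphi=0$ for a nonzero polynomial $\pi_0$, then $\varphi$ has rank at most $d\deg\pi_0$, with factors continuous on $[0,T]$. Indeed, $\varphi(t,\cdot)$ is determined linearly by its first $\deg\pi_0$ Taylor coefficients at $s=0$.

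\item[(O2).] Let a process $\bar y$ have a kernel of rank at most $J$ with continuous factors, and define $\bar p,\bar u$ from $\bar y$ by \eqref{eq}. Then $\bar u$ is generated by linear filters of dimension $n+J+1$. Indeed, $x$, $\bar p$ and the $J$ integrals $\int_0^tg_j^*dw$ form a linear Gaussian system, and each player runs its Kalman--Bucy filter.
\end{description}

\begin{lemma}\label{L3}
For every $\xi\in\mathscr X$ and all small $\varepsilon$,
\[
\mathcal N(\varepsilon)\le C\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .
\]
\end{lemma}

\emph{Proof.} Write $M(\mu)=M(\infty)+B_1(\mu I-B_2)^{-1}B_3$ with real matrices $B_j$, and put
\[
\mathbf Mf(s)=M(\infty)f(s)+\int_0^sB_1e^{B_2(s-r)}B_3f(r)dr .
\]
Then $\mathbf Mf\sim Mf$. By \eqref{pde} and (O1), the kernel $\varphi=\partial_t^2\eta-\mathbf M\eta$ has finite rank, where $\mathbf M$ acts on the variable $s$.

Let $\mathbf Jf(t,s)=\int_t^T(r-t)f(r,s)dr$. Taylor's formula at $t=T$ gives
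\[
\eta=\eta_0+\mathbf{JM}\eta,\qquad \eta_0=g(s)+(t-T)\partial_t\eta(T,s)+\mathbf J\varphi .
\]
The kernel $\eta_0$ has finite rank, and $\mathbf{JM}$ maps products to products. Also $(\mathbf{JM})^k$ has norm at most $C^k/(2k)!$ for the supremum norm on $\Delta$. Thus $\sum_{j<k}(\mathbf{JM})^j\eta_0$ has rank at most $Ck$ and is within $C^k/(2k)!$ of $\eta$.

By (O2) and \eqref{gap}, $\mathcal N(k^{-k})\le Ck$ for large $k$. This is the claim. \hfill$\Box$

\medskip
For the lower bound, consider the functions
\[
Z_j(s)=\partial_t^{2j}\eta(T,s),\qquad j\ge0 .
\]
By \eqref{pde},
\begin{equation}\label{rec}
Z_0=g,\qquad \pi(\partial)Z_{j+1}=(\pi M)(\partial)Z_j .
\end{equation}
Hence every $Z_j$ is an exponential polynomial. The following property says that their Laplace transforms have poles of growing order.

\begin{description}
\item[(R).] There are $\nu\in\mathbb C$, positive integers $q,\gamma_0,\gamma$, nonzero numbers $c_0,c$, and a row vector $\ell(\varsigma)$ holomorphic near $0$, such that for every $k\ge0$,
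\[
\ell(\varsigma)\,\widehat Z_{2k+1}(\nu+\varsigma^q)=c_0c^k\varsigma^{-\gamma_0-k\gamma}\,(1+o(1))\qquad\text{as }\varsigma\to0 .
\]
\end{description}

\begin{lemma}\label{L4}
Under (R), the Nash equilibrium point is not generated by finite-dimensional filters, linear or not. Moreover, for all small $\varepsilon$,
\begin{equation}\label{law}
C^{-1}\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\le\mathcal N(\varepsilon)\le C\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .
\end{equation}
\end{lemma}

\emph{Proof.} Let $\tau=T/2$ and $\square=[\tau,T]\times[0,\tau]$. In Appendix A.2 we show that (R) implies, for all large $J$,
\begin{equation}\label{sv}
\|\eta-f\|_{L^2(\square)}\ge J^{-CJ}\qquad\text{for every }f\text{ of rank at most }J .
\end{equation}

Let $v$ be generated by filters of dimension at most $k$. The process
\[
X(t)=\Big(\int_0^tg^*dw,\ x(t),\ X_1(t),\dots,X_N(t)\Big)
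\]
solves a Lipschitz stochastic differential equation of dimension $J\le1+n+Nk$. By the Markov property and the Lipschitz dependence on initial values, for each $t\ge\tau$,
\begin{equation}\label{markov}
\E(y^v(t)|\mathscr F_\tau)=\Phi_t(X(\tau))
\end{equation}
with $\Phi_t$ deterministic and Lipschitz.

Suppose that $v=u$. By \eqref{sv}, the restrictions of $\eta(t,\cdot)$ to $[0,\tau]$, for $t\ge\tau$, span an infinite-dimensional space. Choose $J+1$ times at which they are linearly independent. The corresponding left sides of \eqref{markov} form a Gaussian vector with a density on $\R^{J+1}$. The right sides take values in a Lipschitz image of $\R^J$, which has Lebesgue measure zero. This is a contradiction.

Now let the filters be linear and let $v$ be an $\varepsilon$-equilibrium. Then $v$ is centered and $\Phi_t$ is linear, so the kernel of $y^v$ has rank at most $J$ on $\square$. By \eqref{gap}, this kernel is within $C\sqrt\varepsilon$ of $\eta$. For small $\varepsilon$, \eqref{sv} gives $J\log J\ge C^{-1}\log(1/\varepsilon)$, which is the lower bound in \eqref{law}. The upper bound is Lemma \ref{L3}. \hfill$\Box$

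\subsection{The criterion}

\begin{theorem}\label{T1}
Fix any $T>0$ and any coefficients as in Section 2.2.
\begin{enumerate}
\item[(i)] If (H) holds, then for every $\xi\in\mathscr X$ the Nash equilibrium point is generated by linear filters. Their dimension is bounded independently of $\xi$ and $T$.
\item[(ii)] If (H) fails, then there is $\xi\in\mathscr X$ whose Nash equilibrium point is not generated by finite-dimensional filters, linear or not. For this $\xi$, \eqref{law} holds.
\end{enumerate}
\end{theorem}

\emph{Proof.} \textbf{(i)} Let $\chi$ be the characteristic polynomial of $M$. Iterating \eqref{pde} gives $\pi^k(\partial_s)\partial_t^{2k}\eta=(\pi M)^k(\partial_s)\eta$. Since $\chi$ has constant coefficients, the Cayley--Hamilton theorem yields
\[
\pi^d(\partial_s)\,\chi(\partial_t^2)\eta=\big(\pi^d\chi(M)\big)(\partial_s)\eta=0 .
\]
By (O1), $\chi(\partial_t^2)\eta=\sum_jf_j(t)g_j(s)$ with at most $d^2\deg\pi$ terms. For fixed $s$, this is an ordinary differential equation of order $2d$ on $[s,T]$. Solving it from $t=T$, we get
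\[
\eta(t,s)=\sum_{k=0}^{2d-1}\psi_k(t)\,\partial_t^k\eta(T,s)+\sum_j\bar f_j(t)g_j(s).
\]
Here the $\psi_k$ are the fundamental solutions of $\chi(\partial_t^2)\psi=0$ at $T$, and $\chi(\partial_t^2)\bar f_j=f_j$ with zero data at $T$. So $\eta$ has rank at most $2d+d^2\deg\pi$, and (O2) applies.

\textbf{(ii)} By Lemma \ref{L4}, it is enough to find $g$ for which (R) holds. We do so in two steps.

\textbf{\emph{Step 1:}} An unbounded eigenvalue.

Some coefficient of the characteristic polynomial of $M$ is a nonconstant rational function. It is bounded at infinity, so it has a pole $\nu\in\mathbb C$. By Puiseux's theorem, for some $q\ge1$ the eigenvalues of $M(\nu+\varsigma^q)$ are meromorphic near $\varsigma=0$. At least one of them, say $\Lambda(\varsigma)$, has a pole at $0$.

Take a left eigenvector $\ell(\varsigma)$ for $\Lambda$ over the field of meromorphic germs, and divide it by an entry of lowest valuation. Then $\ell$ is holomorphic, $\ell M=\Lambda\ell$, and $\ell e_\iota=1$ for some index $\iota$.

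\textbf{\emph{Step 2:}} Growth of the poles.

Choose
\[
g(s)=s^{\deg\pi}\,\mathrm{Re}(e^{\nu s})\,e_\iota ,
\]
and put $f_j(\varsigma)=\ell(\varsigma)\widehat Z_j(\nu+\varsigma^q)$. Then $f_0$ has a pole of order $q(\deg\pi+1)$.

By \eqref{rec}, $\pi(\widehat Z_{j+1}-M\widehat Z_j)$ is a polynomial. Hence $f_{j+1}-\Lambda f_j$ has a pole of order at most $q\deg\pi$. By induction, $f_j$ has the same leading term as $\Lambda^jf_0$. Taking $j=2k+1$ gives (R). \hfill$\Box$

\begin{remark}
The equilibrium is linear in $\xi$, and filters can be run side by side. So the terminal values with a finite-dimensional equilibrium form a linear subspace of $\mathscr X$. If (H) fails, this subspace is proper, and its complement is dense in $\mathscr X$.
\end{remark}

For two players, put
\[
\mathcal C(\mu)=R_{11}^{-1}R_{12}R_{22}^{-1}R_{21}.
\]
On the imaginary axis, its eigenvalues are the squared canonical coherences of the two observations \cite[Chapter 10]{Brillinger}. We keep this name when $A$ is not stable.

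\begin{corollary}\label{C1}
Let $N=2$. The Nash equilibrium point is generated by finite-dimensional filters for every $\xi\in\mathscr X$ if and only if the eigenvalues of $\mathcal C(\mu)$ do not depend on $\mu$. In particular, the answer does not depend on $T,a,b_i,l_i,m_i,r_i$.
\end{corollary}

\emph{Proof.} The products $B_1B_2$ and $B_2B_1$ of two matrices have the same nonzero eigenvalues. Hence, up to a power of the variable $X$, the matrix $\lambda_1P_1+\lambda_2P_2$ has the same characteristic polynomial as
\[
\begin{pmatrix}\lambda_1I&\lambda_1R_{11}^{-1}R_{12}\\ \lambda_2R_{22}^{-1}R_{21}&\lambda_2I\end{pmatrix}.
\]
By Schur's formula, the latter polynomial is
\[
(X-\lambda_2)^{d_2-d_1}\det\big((X-\lambda_1)(X-\lambda_2)I-\lambda_1\lambda_2\,\mathcal C(\mu)\big).
\]
Since $\lambda_1\lambda_2>0$, (H) holds exactly when $\mathcal C$ has a constant characteristic polynomial. \hfill$\Box$

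\begin{remark}
The condition holds in the following cases.
\begin{itemize}
\item The observations are Brownian motions with any constant correlation. Then $H_i=0$ and $\mathcal C$ is constant. This includes the three information structures of \cite{WXX}.
\item The players share one noisy observation. Then $\mathcal C=I$.
\item The player 1 has complete information, that is, $W_1=w$. Then $\mathcal C=P_2$ is a projection. This is the linear Gaussian version of Example A.1 of \cite{WXX}.
\end{itemize}
\end{remark}

\subsection{Two noisy observations of a scalar signal}

The terminal value in Theorem \ref{T1}(ii) was chosen for the purpose. We now treat the natural one. Let $N=2$, $d\ge2$, $\delta=(\delta_1,\dots,\delta_d)$, and
\begin{equation}\label{scalar}
dx=\beta x\,dt+\delta\,dw,\qquad dW_i=h_ix\,dt+dw_i\quad(i=1,2),\qquad \xi=x(T).
\end{equation}
For $d=2$ this is the linear Gaussian version of Example A.2 of \cite{WXX}. For $\delta_1=\delta_2=0$ it is an Ornstein--Uhlenbeck signal seen in two noises independent of it.

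A direct computation gives $(\mu^2-\beta^2)R_{ii}=D_i(\mu)$ and $(\mu^2-\beta^2)R_{12}=Q(\mu)$, where
\begin{align*}
D_i(\mu)&=\mu^2-\nu_i^2,\qquad \nu_i=\big((\beta-h_i\delta_i)^2+h_i^2(|\delta|^2-\delta_i^2)\big)^{1/2},\\
Q(\mu)&=(h_1\delta_2-h_2\delta_1)\mu+\beta(h_1\delta_2+h_2\delta_1)-h_1h_2|\delta|^2 .
\end{align*}

\begin{theorem}\label{T2}
Consider \eqref{scalar} with $h_1h_2\ne0$.
\begin{enumerate}
\item[(i)] If $h_1\delta_2=h_2\delta_1$ and $\beta(h_1\delta_2+h_2\delta_1)=h_1h_2|\delta|^2$, then for every $T$ the Nash equilibrium point is generated by finite-dimensional linear filters.
\item[(ii)] Otherwise there is a set $\mathscr E\subset(0,\infty)$, finite in every bounded interval, with the following property. For $T\notin\mathscr E$, the Nash equilibrium point is not generated by finite-dimensional filters, linear or not, and \eqref{law} holds.
\end{enumerate}
\end{theorem}

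\emph{Proof.} In case (i), $Q\equiv0$. Then $\mathcal C\equiv0$ and Corollary \ref{C1} applies. From now on let $Q\not\equiv0$, which implies $\delta\ne0$. We verify (R) in five steps.

\textbf{\emph{Step 1:}} The hierarchy of beliefs.

For a smooth kernel $f$, formula \eqref{proj} gives
\[
\partial_t\big(\Pi_i^tf(t,\cdot)\big)=\Pi_i^t\partial_tf(t,\cdot)+h_i\,\big(U_if(t,\cdot)\big)(t)\;\Theta_i(t,\cdot)^* .
\]
For $f=\zeta$ we have $(U_i\zeta(t,\cdot))(t)=h_i\E[p(t)\tilde x_i(t)]$, because $\zeta(t,t)=0$. Hence \eqref{ker} yields
\begin{equation}\label{second}
\partial_t^2\eta=a^2\eta+\sum_{i=1}^2\lambda_i\Big(\Pi_i^t\eta+h_i^2\,\E[p(t)\tilde x_i(t)]\,\Theta_i(t,\cdot)^*\Big).
\end{equation}

Put
\[
F_i(s)=K_i(s)\exp\int_s^T(\beta-h_iK_i(r))dr,\qquad \theta_i(T)=1-h_i^2\,\E[p(T)\tilde x_i(T)].
\]
The kernel of $\xi$ is $g(s)=e^{\beta(T-s)}\delta^*$. With $\mathcal T_i$ taken on $[0,T]$, we have $\Pi_i^Tg=\mathcal T_iF_i$ and $\Theta_i(T,\cdot)^*=g-\mathcal T_iF_i$. Note also that $\partial_t\Theta_i=(\beta-h_iK_i(t))\Theta_i$. Differentiating \eqref{second} $2j$ times at $t=T$, we obtain
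\begin{equation}\label{hier}
Z_{j+1}-\big(a^2+\lambda_1\Pi_1^T+\lambda_2\Pi_2^T\big)Z_j\in\mathrm{span}\{g,\mathcal T_1F_1,\mathcal T_2F_2\}.
\end{equation}
Thus $Z_j$ is the kernel of a linear combination of $\xi$ and its iterated forecasts of order at most $j$.

\textbf{\emph{Step 2:}} A scalar recursion.

We have $(\partial+\beta)g=0$ and
\[
(\partial-\beta)\mathcal T_i^\dagger=(\partial-\beta)e_i^*+h_i\delta,\qquad
(\partial+\beta)\mathcal T_i=(\partial+\beta)e_i-h_i\delta^* .
\]
Apply $\partial^2-\beta^2$ to the normal equations. This gives $D_i(\partial)F_i=0$. It also gives $\Pi_1^T\mathcal T_2\phi=\mathcal T_1\bar\phi$ with $D_1(\partial)\bar\phi=Q(\partial)\phi$. The same holds with the players exchanged and $Q(-\partial)$ in place of $Q(\partial)$.

By \eqref{second} and \eqref{hier}, we can therefore write $Z_j$ as a multiple of $g$ plus $\mathcal T_1\phi_j^1+\mathcal T_2\phi_j^2$. Here $\phi_1^i=\lambda_i\theta_i(T)F_i$ and, with $\omega_i=a^2+\lambda_i$,
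\[
D_1(\partial)(\phi_{j+1}^1-\omega_1\phi_j^1)=\lambda_1Q(\partial)\phi_j^2,\qquad
D_2(\partial)(\phi_{j+1}^2-\omega_2\phi_j^2)=\lambda_2Q(-\partial)\phi_j^1 .
\]
Put $\mathsf A_j=\widehat{\phi_j^1}$, $\mathsf B_j=D_2\widehat{\phi_j^2}$ and $\ell_0(\mu)=(\mu+\beta)\big((\mu-\beta)e_2^*+h_2\delta\big)$. Then $\mathsf B_1$ is a polynomial. Writing ``pol'' for unspecified polynomials, we have
\begin{equation}\label{AB}
\begin{aligned}
\mathsf A_{j+1}&=\omega_1\mathsf A_j+\lambda_1\frac{Q(\mu)}{D_1D_2}\mathsf B_j+\frac{\mathrm{pol}}{D_1},\\
\mathsf B_{j+1}&=\omega_2\mathsf B_j+\lambda_2Q(-\mu)\mathsf A_j+\mathrm{pol},\\
\ell_0\widehat Z_j&=Q(-\mu)\mathsf A_j+\mathsf B_j+\mathrm{pol}.
\end{aligned}
\end{equation}

\textbf{\emph{Step 3:}} Choice of the pole.

We claim that, after exchanging the players if necessary, $\widehat F_1$ has a pole $\nu$ with two properties: $Q(-\nu)\ne0$, and the pole order $\gamma$ of $Q/(D_1D_2)$ at $\nu$ is at least that of $1/D_1$.

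Since $K_i=\delta_i+h_iV_i$ and $\dot V_i(0)=|\delta|^2-\delta_i^2$, neither $F_i$ vanishes identically. The poles of $\widehat F_i$ lie in $\{\pm\nu_i\}$. If $Q(\nu_i)Q(-\nu_i)\ne0$ for some $i$, then any pole of $\widehat F_i$ will do.

Otherwise $Q$ has degree one, and its root has absolute value $\nu_1=\nu_2$. This value is positive, because $\delta^*$ is not parallel to both $e_1$ and $e_2$. It is enough to show that some $F_i$ contains both exponentials $e^{\pm\nu_is}$. We then number that player $1$ and take for $\nu$ the root of $Q$.

The Riccati equation gives
\[
F_i'=(\beta K_i+\kappa_i)\exp\int_s^T(\beta-h_iK_i)dr,\qquad \kappa_i=h_i|\delta|^2-2\beta\delta_i .
\]
So $F_i$ is a single exponential only if $\kappa_i=0$ or $K_i$ is constant. The latter requires $\delta^*$ to be parallel to $e_i$, and in that case the other player satisfies neither condition. Finally, $\kappa_1=\kappa_2=0$ would give $Q\equiv0$. The claim follows.

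\textbf{\emph{Step 4:}} Growth of the poles.

Assume $\theta_1(T)\ne0$. Write $\mathrm{ord}$ for the pole order at $\nu$, and put $\gamma_0=\mathrm{ord}\,\mathsf A_1$. Then $1\le\gamma_0\le\gamma$. We show by induction that
\[
\mathrm{ord}\,\mathsf A_{2k+1}=\gamma_0+k\gamma,\qquad \mathrm{ord}\,\mathsf B_{2k+1}\le k\gamma .
\]
This holds for $k=0$. If it holds for $k$, then \eqref{AB} gives
\[
\mathrm{ord}\,\mathsf B_{2k+2}=\gamma_0+k\gamma,\qquad \mathrm{ord}\,\mathsf A_{2k+2}\le(k+1)\gamma ,
\]
and a second use of \eqref{AB} gives it for $k+1$.

From $\mathsf A_{2k+1}$ to $\mathsf A_{2k+3}$, the leading coefficient is multiplied by the fixed nonzero number
\[
c=\lambda_1\lambda_2Q(-\nu)\lim_{\mu\to\nu}\frac{(\mu-\nu)^\gamma Q(\mu)}{D_1(\mu)D_2(\mu)} .
\]
The last line of \eqref{AB} now gives (R), with $q=1$ and $\ell(\varsigma)=\ell_0(\nu+\varsigma)$.

\textbf{\emph{Step 5:}} The exceptional horizons.

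Let $\mathscr E=\{T>0:\theta_1(T)\theta_2(T)=0\}$. By \eqref{op}, $\|y\|\le\|y^0\|$. Hence $\theta_i(T)\to1$ as $T\to0$.

Write \eqref{op} as an equation for $\eta$, and rescale $\Delta$ to the unit triangle. By \eqref{proj} and the analyticity of $\Theta_i$, the operator and the right side are then real analytic in $T>0$ on a fixed $L^2$ space. The operator is invertible for every $T$, so the rescaled $\eta$ is analytic in $T$.

The number $\E[p(T)\tilde x_i(T)]$ is a bounded linear functional of $\eta$, and this functional is also analytic in $T$. Thus $\theta_i$ is analytic, and $\mathscr E$ has no accumulation point in $[0,\infty)$. Lemma \ref{L4} completes the proof. \hfill$\Box$

\subsection{An explicit example}

Let $d=2$ and $\delta_1=\delta_2=h_1=h_2=1$ in \eqref{scalar}. Then
\[
Q=2(\beta-1),\qquad \mathcal C(\mu)=\left(\frac{2(\beta-1)}{\mu^2-(\beta-1)^2-1}\right)^2 .
\]
For $\beta=1$, the equilibrium is finite-dimensional on every horizon. For any other $\beta$ and any cost weights, it is infinite-dimensional for all sufficiently small $T$, and indeed for all $T$ outside a discrete set. This includes the case $\beta=0$, in which the hidden signal is simply $w_1+w_2$.

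\section{Concluding remarks}

For scalar LQ games of BSDE with constant coefficients and exogenous linear Gaussian observations, this paper determines when finitely many filters generate the equilibrium for all Gauss--Markov terminal values. For two players, the overlap of their information must be the same at every frequency. When it is not, exact play can require infinitely many filters, although approximate play requires very few.

Several restrictions remain. We do not know whether Theorem \ref{T2}(ii) also holds for the horizons in $\mathscr E$. The lower bound in \eqref{law} is proved only for linear filters. Generators depending on $z$, time-varying coefficients, and observations affected by the controls are not covered.

\section*{Appendix}

\subsection*{A.1. Smoothness of the kernels and proof of \eqref{an}}

Put $S=\sum_i\lambda_i\sigma_i^*\sigma_i$. By \eqref{proj} and Fubini's theorem, $\sum_i\lambda_i\Pi_i^t\zeta=S\zeta+\Xi$, where
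\begin{equation}\label{Xi}
\Xi(t,s)=\int_0^sk_1(t,s,r)\zeta(t,r)dr+\int_s^tk_2(t,s,r)\zeta(t,r)dr
\end{equation}
and $k_1,k_2$ are analytic on $[0,T]^3$. Since $p$ is continuous in mean square, $\Xi$ is continuous on $\Delta$.

For fixed $s$, \eqref{ker} is a two-point problem on $[s,T]$ with forcing $\Xi$ and matrix
\[
\mathbf H=\begin{pmatrix}aI&I\\ S&-aI\end{pmatrix}.
\]
The lower right block of $e^{t\mathbf H}$ has the eigenvalues $\cosh\omega t-a\omega^{-1}\sinh\omega t$, where $\omega^2$ runs through the eigenvalues of $a^2I+S$; the value is $1$ if $\omega=0$. These are positive, since $\omega\ge|a|$. So the problem is uniquely solvable, and variation of constants gives
\begin{equation}\label{voc}
(\zeta,\eta)(t,s)=k_0(t,s)+\int_s^tk_3(t,s,r)\Xi(r,s)dr+\int_s^Tk_4(t,s,r)\Xi(r,s)dr
\end{equation}
with $k_0,k_3,k_4$ analytic. In particular, $\zeta$ and $\eta$ have continuous versions.

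Define
\[
|f|_k=\sum_{|\alpha|\le k}\frac{\rho^{|\alpha|}}{\alpha!}\sup_\Delta|\partial^\alpha f| .
\]
This norm is submultiplicative. By the chain rule, it does not increase under composition with an affine map $\Delta\to\Delta$ whose linear part has nonnegative entries and row sums at most one.

Parametrize each interval of integration in \eqref{Xi} and \eqref{voc} by $r'\in[0,1]$. The unknown is then evaluated at one of the points
\[
(t,r's),\quad(t,s+r'(t-s)),\quad(s+r'(t-s),s),\quad(s+r'(T-s),s),
\]
and each of these is such an affine function of $(t,s)$. Hence these integral operators are bounded for $|\cdot|_k$, uniformly in $k$ and in all small $\rho$.

Differentiate \eqref{Xi} once, using $\partial_t\zeta=a\zeta+\eta$ and $\zeta(t,t)=0$. The result contains only integrals of the same kind and an analytic multiple of $\zeta$, with no derivative of $\zeta$ or $\eta$. So $\Xi\in C^k$ implies $(\zeta,\eta)\in C^k$, and then $\Xi\in C^{k+1}$. Moreover,
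\[
|\Xi|_{k+1}\le|\Xi|_0+\rho\big(|\partial_t\Xi|_k+|\partial_s\Xi|_k\big)\le|\Xi|_0+C\rho\,(1+|\Xi|_k),
\]
with $C$ independent of $k$ and $\rho$. If $C\rho\le1/2$, the sequence $|\Xi|_k$ is bounded. Now \eqref{voc} gives \eqref{an}. \hfill$\Box$

\subsection*{A.2. Proof of \eqref{sv}}

\textbf{\emph{Step 1:}} A triangular matrix.

Let $\pi_1$ be a nonzero multiple of $\pi$ with $\pi_1(\partial)g=0$. By \eqref{rec}, $\pi_1^{j+1}(\partial)Z_j=0$. For a function $Z$ smooth near $0$, let $B_Z$ be the polynomial part of the formal series
\[
\pi_1(\mu)^{4J}\sum_{j\ge0}Z^{(j)}(0)\mu^{-j-1}.
\]
If $\pi_1^{4J}(\partial)Z=0$, then $\widehat Z=B_Z/\pi_1^{4J}$.

For $0\le k<2J$, let $L_k(Z)$ be the coefficient of $\varsigma^{-\gamma_0-k\gamma}$ in $\ell(\varsigma)(B_Z/\pi_1^{4J})(\nu+\varsigma^q)$. Cauchy's formula on a fixed small circle gives
\[
|L_k(Z)|\le C^J\max_{j\le4J\deg\pi_1}|Z^{(j)}(0)| .
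\]
For a kernel $f$ smooth near $(T,0)$, define the matrix
\[
\mathbf A(f)=\big(L_k(\partial_t^{4j+2}f(T,\cdot))\big)_{0\le j,k<2J}.
\]
It is linear in $f$, and it has rank at most one if $f$ is a product. For some integer $C_1$ independent of $J$,
\begin{equation}\label{Anorm}
\|\mathbf A(f)\|\le C^J\max_{|\alpha|\le C_1J}|\partial^\alpha f(T,0)| .
\end{equation}

By (R), $\mathbf A(\eta)$ is triangular with diagonal entries $c_0c^k$, so $|\det\mathbf A(\eta)|\ge C^{-J^2}$. By \eqref{an} and \eqref{Anorm}, $\|\mathbf A(\eta)\|\le J^{CJ}$. Let $\mathfrak s_1\ge\dots\ge\mathfrak s_{2J}$ be its singular values. Since $|\det\mathbf A(\eta)|\le\mathfrak s_1^J\mathfrak s_{J+1}^J$, there is an integer $C_2$ such that
\[
\mathfrak s_{J+1}\ge J^{-C_2J}\qquad(J\ge2).
\]

\textbf{\emph{Step 2:}} From derivatives to the $L^2$ norm.

Let $J$ be large, $\square_J=[T-1/J,T]\times[0,1/J]\subset\square$, and $L=C_3J$ with $C_3=4C_1+C_2+1$. A polynomial $P$ of degree at most $L$ on an interval of length $1/J$ satisfies
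\[
\sup|P'|\le2L^2J\sup|P|,\qquad \sup|P|\le(L+1)\sqrt J\,\|P\|_{L^2}.
\]
The first is Markov's inequality, and the second follows from the Legendre expansion. With \eqref{Anorm}, they give
\[
\|\mathbf A(P)\|\le J^{4C_1J}\|P\|_{L^2(\square_J)}
\]
for large $J$ and all polynomial kernels $P$ of degree at most $L$ in each variable.

Let $\eta_L$ be the Taylor polynomial of $\eta$ of degree $L$ at $(T,0)$. Then $\mathbf A(\eta_L)=\mathbf A(\eta)$, and \eqref{an} gives $|\eta-\eta_L|\le C(\rho J)^{-L}$ on $\square_J$.

Let $f$ have rank at most $J$. Let $f_L$ be its orthogonal projection in $L^2(\square_J)$ onto the polynomial kernels of degree at most $L$ in each variable. This projection acts on each factor separately, so $\mathbf A(f_L)$ has rank at most $J$. It also fixes $\eta_L$. Therefore
\[
J^{-C_2J}\le\mathfrak s_{J+1}\le\|\mathbf A(\eta_L-f_L)\|\le J^{4C_1J}\Big(\|\eta-f\|_{L^2(\square)}+C(\rho J)^{-C_3J}\Big).
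\]
By the choice of $C_3$, the contribution of the last term is at most $\frac12J^{-C_2J}$ for large $J$. This proves \eqref{sv}. \hfill$\Box$

\end{document}
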